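\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{{\cal L}}
\newcommand{\cM}{{\cal M}}

\begin{document}

\title{The communication complexity of weakly noisy quantum channels up to a sublinear term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Preparing, transmitting and measuring an $N$-dimensional quantum state can be simulated with shared randomness and a one-way classical message. Montina and Wolf expressed the minimal asymptotic cost through a geometric program, and proposed to use its feasible points to bound the cost of slightly noisy channels. We determine the best bound of this kind. If $N\to\infty$ and $\delta\to0$, at any relative speed, the minimal average cost of a simulation with total variation error $\delta$ is
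$$N\log_2\big[eN(1-\delta^{1/N})\big]+o(N)\ \text{bits}.$$
The lower bound uses only rank-$1$ projective measurements. The upper bound is attained by an exact simulation of the depolarizing channel with noise $\delta$, for all measurements with finitely many outcomes. In the same limit, a single feasible point of the geometric program certifies this value for all processes within distance $\delta$ of the noiseless channel.
\end{abstract}

\section{Introduction}

A quantum channel can do the work of an exponentially larger classical one~\cite{buhrman}. Its power is measured by its communication complexity, the least amount of classical communication that reproduces the statistics of all preparations and measurements~\cite{mpw}. How much of this power survives a little noise? Montina and Wolf proved that the asymptotic communication complexity is the value of a geometric program whose constraints do not involve the channel~\cite{mw}. They observed that a feasible point found for a noiseless channel therefore also gives a bound for a noisy one. They computed bounds for Hilbert space dimension $N\le4$ and conjectured the lower bound $N\log N$ in the noiseless case. In Ref.~\cite{mw2}, they obtained $\frac12N\log N$ from two unproved hypotheses.

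Unconditional lower bounds of order $N$ are known for exact simulations~\cite{bct} and for a small constant error~\cite{montanaro}. For $N\ge4$, no exact simulation has messages of bounded length~\cite{gois}. Castellano, Sekatski and Brunner found an exact one-way simulation with about $3N\log_2N$ bits on average~\cite{csb}. With depolarizing noise $\delta$, the receiver can even prepare the noisy state from about $N\log_2(1/\delta)$ bits~\cite{sbt}.

In this paper, we will find the one-way average cost up to $o(N)$, for large $N$ and small noise $\delta$. The noise enters only through
\be
\Lambda\equiv N(1-\delta^{1/N}),
\ee
and the cost is $N\log_2(e\Lambda)+o(N)$ bits. This equals $N\log_2(e\ln\delta^{-1})+o(N)$ when $\ln\delta^{-1}\ll N$, and $N\log_2[eN(1-e^{-c})]+o(N)$ when $\delta=e^{-cN}$. The endpoint $\delta=0$ contains the conjectured bound, for measurements in a complete basis. The same value holds for an approximate simulation of the noiseless channel and for an exact simulation of the depolarizing channel. Thus, up to $o(N)$, no perturbation of size $\delta$ lowers the cost more than white noise does.

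Let us describe the scenario. Alice chooses a pure state $\psi$ in $\C^N$, and Bob chooses a measurement $\cM=\{E_s\}$ with finitely many outcomes. For the depolarizing channel, the outcome $s$ has probability
\be\label{depol}
P_\delta(s|\psi,\cM)=(1-\delta)\langle\psi|E_s|\psi\rangle+\delta\,{\rm tr}E_s/N.
\ee
In a classical {\it protocol}, the parties share randomness independent of their inputs. Alice sends one message in a prefix-free code, which may depend on the shared randomness, and Bob produces $s$. From now on, information and length are measured in nats, one bit being $\ln2$ nats.

\medskip\noindent
{\bf Definition.} A {\it model} consists of a classical variable $X$, generated from $\psi$, and a rule that generates $s$ from $X$ and $\cM$. All spaces are standard Borel and all rules are measurable. The {\it error} of the model is the supremum, over states and rank-$1$ projective measurements, of the total variation distance between its outcome distribution and $P_0$. Its {\it information cost} is $I(\psi;X)$ for uniformly distributed $\psi$.
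\medskip

A protocol is a model in which $X$ is the message together with the shared randomness. Then $I(\psi;X)$ is at most the entropy of the message given the shared randomness, which is at most the mean length. For independent inputs, $I(\psi_1,\psi_2,\dots;X)\ge\sum_iI(\psi_i;X)$. Hence a lower bound on the information cost also bounds the cost per copy of parallel simulations, which is the asymptotic communication complexity of Ref.~\cite{mpw}.

Several ingredients of the proof have earlier sources. Sending a random nearby vector is the idea of Montina's approximate protocol~\cite{m13}. A precision chosen by shared randomness is used in Ref.~\cite{csb}, and rejection sampling in Ref.~\cite{harsha}. Vanishing probabilities are exploited for lower bounds in Ref.~\cite{m11}, and random hyperplane sections in Ref.~\cite{kr}. We also use Gaussian integration by parts as in spin glass theory~\cite{talagrand}, a sharp comparison of variance and entropy in the spirit of Ref.~\cite{bwo}, and a geometric analog of density-restoring partitions~\cite{gpw}.

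\section{Communication complexity under weak noise}

\noindent
{\bf Theorem.} For every $\eps>0$ there are $N_0$ and $\delta_0>0$ such that the following holds for all $N\ge N_0$ and $0\le\delta\le\delta_0$.
\begin{itemize}
\item[(a)] There is a protocol that reproduces $P_\delta$ exactly, for all states and all measurements with finitely many outcomes, with mean length at most $N\ln(e\Lambda)+\eps N$ for every state.
\item[(b)] Every model with error at most $\delta$ has information cost at least $N\ln(e\Lambda)-\eps N$.
\end{itemize}

Since $P_\delta$ is within distance $\delta$ of $P_0$, the two parts match, both for $P_\delta$ and for the best simulation with error $\delta$.

The rest of this section is the proof. It is enough to work along an arbitrary sequence with $N\to\infty$ and $\delta\to0$, and we may pass to subsequences. We write
$$n\equiv N-1,\qquad L\equiv\ln(1/\delta).$$
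Note that $\frac12\min(N,L)\le\Lambda\le\min(N,L)$, so that $\Lambda\to\infty$. From here on, $\eps\in(0,1/10)$ is an auxiliary constant. Asymptotic estimates may depend on $\eps$ and on other fixed constants. They are uniform in the states, measurements and measures involved.

\subsection{The protocol}

Alice will give Bob a uniformly random point $\chi$ of the ball of radius $\sqrt t$ around the unit vector $\psi$, with $t$ random. Let $M_tf(\psi)$ be the mean of $f$ over this ball, and let $\nabla$ be the gradient in $\C^N=\mathbb R^{2N}$. Ball means obey the Euler--Poisson--Darboux equation~\cite{john},
$$t\,\partial_t^2M_tf+(N+1)\partial_tM_tf=\tfrac14M_t\nabla^2f.$$
Let us define $\cL\equiv t\partial_t^2-n\partial_t-\frac14\nabla^2$. For a function $\Theta(t,\chi)$, the equation gives
\be\label{green}
\frac{d}{dt}\Big[M_t(t\partial_t\Theta-N\Theta)-t(\partial_tM_t)\Theta\Big]=M_t\cL\Theta,
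\ee
where $\partial_tM_t$ differentiates only the radius. By mollification, this holds for almost every $t$ if $\Theta$ has locally Lipschitz first derivatives. We will construct functions $\Theta_s$ that equal $P_\delta$ at $t=0$ and satisfy $\cL\Theta_s\ge0$. They will provide Bob's probabilities.

Let $k=(1-\eps)n$. We define a number $\kappa$ and a convex function $\varphi$ on $[0,\infty)$, with $\varphi(0)=0$ and $\varphi'=1$ on $[\kappa,\infty)$. For $\delta>0$, we set
$$\kappa=1-\delta^{1/k},\qquad\varphi'(x)=\delta(1-x)^{-k}\quad(0\le x\le\kappa).$$
For $\delta=0$, we set $\kappa=1+\eps$, and we let $\varphi'$ vanish on $[0,1]$ and grow linearly on $[1,\kappa]$. In both cases $x-\kappa\le\varphi(x)\le x$ and, for large $N$, $\Lambda\le N\kappa\le(1+2\eps)\Lambda$.

After refining the measurement, we can assume that $E_s=w_s|\phi_s\rangle\langle\phi_s|$, with unit vectors $\phi_s$ and $\sum_sw_s=N$. Let
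$$\theta_s(t,\chi)=t\varphi(x),\qquad x=|\langle\phi_s|\chi\rangle|^2/t.$$
The function $A\equiv x\varphi'-\varphi=\int_0^xy\varphi''(y)dy$ lies in $[0,\kappa]$, and
$$\partial_t\theta_s=-A,\qquad\cL\theta_s=nA-\varphi'-x(1-x)\varphi''.$$
We use right derivatives where $\varphi''$ jumps. It follows that
\be\label{onebody}
[\eps n\min(x,\kappa)-3]\,\varphi'\le\cL\theta_s\le N\kappa.
\ee
Indeed, let $\delta>0$. For $x<\kappa$ we have $(1-x)\varphi''=k\varphi'$ and $\varphi\le\varphi'/k$, while for $x\ge\kappa$ we have $\varphi''=0$ and $A\ge\kappa-1/k$. For $\delta=0$, we have $A\ge\varphi'$ and $0\le x(x-1)\varphi''\le\kappa$.

Now we normalize. Let
$$T=\frac{1-2\eps}{N\kappa},\qquad F=1-\frac tT,\qquad S=\sum_sw_s\theta_s,\qquad c=\frac FS,$$
$$\Theta_s=w_s\big[(1-\delta)c\,\theta_s+\delta F/N\big],$$
so that $\sum_s\Theta_s=F$. As $T\to0$, we only need the region $0<t\le T$, $1-\eps\le|\chi|^2\le4$. There,
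$$S\ge|\chi|^2-N\kappa t\ge\eps+(1-2\eps)F.$$
Thus $c\le1/(1-\eps)$ and $cN\kappa\le(1-\eps)/T$. Furthermore, $-N\kappa\le\partial_tS\le0$. Since $0\le\varphi'\le1$ and the $E_s$ sum to the identity, $|\nabla S|\le2|\chi|$. These bounds give
$$-1/(\eps T)\le\partial_tc\le0,\qquad|\nabla c|=O(c).$$

Let us apply the product rule
$$\cL(fg)=f\cL g+g\cL f+2t\,\partial_tf\,\partial_tg-\tfrac12\nabla f\cdot\nabla g$$
to $F=cS$. With the upper bound in Ineq.~(\ref{onebody}), we get
$$S\,\cL c\ge[\,n-(1-\eps)N-O(1)\,]/T\ge0.$$
We apply it again to $c\theta_s$. As $\partial_tc\,\partial_t\theta_s\ge0$ and $|\nabla\theta_s|\le4\varphi'$,
$$\cL(c\theta_s)\ge c\,\varphi'\,[\eps n\min(x,\kappa)-O(1)].$$
Since $n\kappa\to\infty$, the right-hand side can be negative only for $x=O(1/N)$, where $\varphi'=O(\delta)$. Therefore
$$\cL\Theta_s\ge w_s\delta\,[\,n/(NT)-O(1)\,]\ge0.$$

The function $\Theta_s$ has bounded first derivatives, vanishes at $t=T$, and tends to $P_\delta(s|\psi,\cM)$ as $(t,\chi)\to(0,\psi)$. Integrating Eq.~(\ref{green}), we obtain
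\be\label{exact}
P_\delta(s|\psi,\cM)=\frac nN\int_0^T\frac{dt}T\,M_t\Big[\frac Tn\cL\Theta_s\Big]+\frac1N\,M_T\big[-T\partial_t\Theta_s|_{t=T}\big].
\ee
The first bracket is nonnegative and sums to $1$ over $s$. So does the second, which equals $w_s[(1-\delta)\theta_s/S+\delta/N]$.

The protocol is as follows. The shared variable $t$ is uniform in $(0,T)$ with probability $n/N$, and equals $T$ otherwise. The parties also share independent uniform points of the ball $|\chi|\le1+\sqrt t$. Alice sends the index of the first point within distance $\sqrt t$ of $\psi$. Bob evaluates the corresponding bracket of Eq.~(\ref{exact}) at that point and samples $s$ from it. By Eq.~(\ref{exact}), the simulation is exact.

Given $t$, the index is geometric with mean $(1+t^{-1/2})^{2N}$, whatever $\psi$ is. Hence it can be encoded with mean length at most
$$2N\,\E\ln(1+t^{-1/2})+O(1)\le N\ln(e/T)+o(N)\le N\ln(e\Lambda)+N\ln\frac{1+2\eps}{1-2\eps}+o(N).$$
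As $\eps$ is arbitrary, part (a) follows. $\square$

\subsection{Random projections}

The idea of the lower bound is that Bob must almost never output a vector orthogonal to $\psi$. We need to know when his remaining uncertainty about $\psi$ forces him to do so. The next three lemmas answer this question.

The distance $d(\psi,m)=(1-|\langle m|\psi\rangle|^2)^{1/2}$ is a metric on states, and we call its closed balls {\it cones}. A cone of radius $\sigma\le1$ has uniform measure $\sigma^{2n}$. Given the axis $m$, we write $\psi\propto m+x$ with $x\in m^\perp\simeq\C^n$. The cone becomes $|x|\le R$, where $R=\sigma/\sqrt{1-\sigma^2}$ is its {\it slope}. The uniform measure has density $n!\,\pi^{-n}(1+|x|^2)^{-N}$ in these coordinates. For $g\in\C^N$, we have
\be\label{chart}
|\langle g|\psi\rangle|^2=\frac{|y+\xi\cdot x|^2}{1+|x|^2},\qquad\xi\cdot x\equiv\sum_i\xi_ix_i,
\ee
where $(y,\xi)\in\C\times\C^n$ are the conjugate coordinates of $g$. In this subsection, they are independent standard complex Gaussians. Given a probability measure $\nu$ on $|x|\le R$, let us define
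$$Z(y,\beta)\equiv\int e^{-\beta|y+\xi\cdot x|^2}d\nu(x),\qquad\hat R\equiv R\sqrt{1+1/N}.$$

\noindent
{\bf Lemma 1.} Let $0<q\le n$. Let $y(t)$, $\beta(t)$ and $B(t)$ be deterministic, continuous and piecewise $C^1$ on $[0,1]$, with $\beta(0)=0$ and $\dot\beta\ge0$. Let $0<V(t)\le R^2$. Suppose that, for all $t$ and all unit vectors $u$,
\be\label{spread}
\nu\{x:\ |x|^2-(1+q)|u^\dagger x|^2<V\}\le N^{-2}e^{-B},
\ee
\be\label{barrier}
\dot B\ge\dot\beta W^2+2\beta|\dot y|W,\qquad W\equiv\frac{|y|}{1+\beta V}+\frac{\hat R}{\sqrt{1+\beta V}}.
\ee
Then $Z(y(1),\beta(1))\ge e^{-B(1)}$, except with probability at most $2e^{-qB(0)}$ over $\xi$.

{\it Proof.} Let $r=y+\xi\cdot x$ and $\Psi=-\ln Z$. We denote by $\langle\cdot\rangle$ the average under $Z^{-1}e^{-\beta|r|^2}d\nu$. Let $\Phi(h)=1-(1-e^{qh})_+^2$. Its derivative is nonnegative and Lipschitz, vanishes for $h\ge0$, and satisfies $\Phi''\le q\Phi'$. Below, $\Phi$ and its derivatives are evaluated at $\Psi-B$.

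Let $v=\langle\bar rx\rangle$. The Gaussian rule $\E[\xi_if]=\E[\partial f/\partial\bar\xi_i]$, applied to $f=\Phi'v_i$ and summed over $i$, gives
$$\E\big[\Phi'\langle\bar r(r-y)\rangle\big]=\E\big[\Phi'\big(\langle|x|^2\rangle-\beta\langle|r|^2|x|^2\rangle+\beta|v|^2\big)+\beta\Phi''|v|^2\big].$$
If $u$ is a unit vector along $v$, then $|v|^2\le\langle|r|^2|u^\dagger x|^2\rangle$. Thus the right-hand side is at most $\E[\Phi'(R^2-\beta\langle|r|^2D\rangle)]$, where $D=|x|^2-(1+q)|u^\dagger x|^2$.

Wherever $\Phi'>0$, we have $Z\ge e^{-B}$. As $V-D\le NR^2$ and $\beta|r|^2e^{-\beta|r|^2}\le1$, Ineq.~(\ref{spread}) then gives $\beta\langle|r|^2(V-D)_+\rangle\le R^2/N$. Suppose that $\E\Phi'>0$, and put $w^2=\E[\Phi'\langle|r|^2\rangle]/\E\Phi'$. By the Cauchy--Schwarz inequality,
$$(1+\beta V)w^2\le\hat R^2+|y|w,$$
so that $w\le W$. Therefore
$$\frac d{dt}\E\Phi=\E\big[\Phi'\big(\dot\beta\langle|r|^2\rangle+2\beta\,{\rm Re}(\dot y\langle\bar r\rangle)-\dot B\big)\big]\le0.$$
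This is also true if $\E\Phi'=0$. At $t=0$ we have $\Psi=0$ and $\E\Phi\le2e^{-qB(0)}$. Since $\Phi=1$ when $\Psi\ge B$, the lemma follows. $\square$

\medskip
Let $L_0\to\infty$ with $L_0=O(\sqrt N)$, and now set $k=n/\ln^2L_0$. We call a probability measure on a cone of slope $R$ {\it regular} if $R\le3\ln L_0$ and every cone of slope $R'\ge R/2$ has mass at most $2(R'/R)^k$.

\medskip\noindent
{\bf Lemma 2.} Let $\nu$ be regular. Outside a set of $(y,\xi)$ of probability $O(N^{-3})$, we have $\int|\xi\cdot x|^2d\nu\le3R^2$ and
$$|y|^2\le(1-\eps)L_0R^2\ \Longrightarrow\ Z(y,e^{L_0})\ge e^{-(2-\eps/2)L_0}.$$

{\it Proof.} Let $\eta=N^{-1/4}$. The set $|x|^2\le(1-\eta)R^2$ has mass at most $2e^{-k\eta/2}$. A state with $|x|\le R$ and ${\rm Re}\,u^\dagger x\ge\sqrt\eta R$ has squared overlap at least $(1+\eta R^2)/(1+R^2)$ with the normalized vector along $m+\sqrt\eta Ru$. Hence it lies in the cone of slope $\sqrt{1-\eta}\,R$ around that vector. Using $\pm u$ and $\pm iu$, we get
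$$\nu\{|u^\dagger x|^2\ge2\eta R^2\}\le8e^{-k\eta/2}.$$
Thus the quadratic form $Q=\int|\xi\cdot x|^2d\nu$ has eigenvalues at most $3\eta R^2$, and its trace is at most $R^2$. It follows that $\E e^{Q/(6\eta R^2)}\le e^{1/(3\eta)}$ and $\Pr(Q>3R^2)\le e^{-1/(6\eta)}$.

Now we use Lemma 1 with $q=\ln^2N$, $B(0)=1$ and $V=[1-(3+2q)\eta]R^2$. We keep $y$ fixed, raise $\beta$ from $0$ to $e^{L_0}$, and take equality in Ineq.~(\ref{barrier}). For $|y|^2\le(1-\eps)L_0R^2$,
$$B(1)\le1+\frac{|y|^2+4|y|\hat R+\hat R^2\ln(1+e^{L_0}V)}V\le(2-\eps+o(1))L_0.$$
The left-hand side of Ineq.~(\ref{spread}) is at most $10e^{-k\eta/2}$. This is small enough because $k\eta/\sqrt N\to\infty$. $\square$

\medskip
For very weak noise, the Gaussian estimate of Lemma 2 is no longer sufficient. The next lemma compares $\nu$ with the uniform measure on a ball of radius $\varrho$. It is the origin of the function $\Lambda$.

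\medskip\noindent
{\bf Lemma 3.} Let $\sqrt N\le L=O(N)$ and $R=2N^{-1/8}$. Suppose that $\nu$ has Lebesgue density at most $n!/(\pi\varrho^2)^n$, where $\Lambda\varrho^2\ge\eps/2$. Outside a set of $(y,\xi)$ of probability $O(N^{-3})$,
$$|y|^2\le(1-\eps)\Lambda\varrho^2\ \Longrightarrow\ Z(y,e^L)\ge e^{-(2-\eps/2)L}.$$

{\it Proof.} Note that $\varrho\le R$ and $R^2/\varrho^2=O(LN^{-1/4})$. Let us fix $y$ in the stated disk. We use Lemma 1 with
$$q=\frac{\ln^3N}L,\qquad B(0)=\frac L{\ln N},\qquad V=(1-\eps/4)\varrho^2e^{-B/N},$$
and with equality in Ineq.~(\ref{barrier}). As long as $B\le L$, the quantity $V$ is of order $\varrho^2$, and $qR^2=o(V)$. The set in Ineq.~(\ref{spread}) lies in the product of a disk of radius $R$ along $u$ and a ball of squared radius $V+qR^2$ in $u^\perp$. Its mass is at most
$$n\frac{R^2}{\varrho^2}\Big(\frac{V+qR^2}{\varrho^2}\Big)^{n-1}\le N^{O(1)}(1-\eps/5)^{n-1}e^{-B},$$
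so that Ineq.~(\ref{spread}) holds.

The path has three parts. First, the position is $0$ and $\beta$ grows to $\beta_0=\varrho^{-2}\ln N$. This adds at most $\hat R^2\beta_0=o(L)$ to $B$. Second, the position $y'$ moves along the segment from $0$ to $y$, and
$$dB\le\big(2|y'|/V+2\hat R\sqrt{\beta_0/V}\big)\,d|y'|.$$
The last term contributes $O(LN^{-1/8}\sqrt{\ln N})=o(L)$. Third, $\beta$ grows to $\beta_1=e^{\ln^2N}$. This adds
$$O\big(|y|^2\beta_0^{-1}\varrho^{-4}+R^2\varrho^{-2}\ln^2N\big)=o(L).$$
Let $U(B)=N(1-e^{-B/N})$, so that $U'=e^{-B/N}$ and $U(L)=\Lambda$, which is of order $L$. Along the whole path,
$$U(B)\le\frac{|y|^2}{(1-\eps/4)\varrho^2}+o(L)\le(1-2\eps/3)U(L).$$
As $U$ is increasing and concave, $B\le(1-2\eps/3)L$. In particular, $B$ never reaches $L$. Thus, except with probability $2e^{-\ln^2N}$,
\be\label{coarse}
Z(y,\beta_1)\ge e^{-(1-2\eps/3)L}.
\ee

It remains to pass from $\beta_1$ to $e^L$. The function $h(y)=e^LZ(y,e^L)/\pi$ is a probability density on $\C$. Convolving the two Gaussians, and using $\beta_1\le e^L$, we find
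$$\int h(y')e^{-\beta_1|y-y'|^2}d^2y'\ge\tfrac12Z(y,\beta_1).$$
Points farther than $\ell=\sqrt{2L/\beta_1}$ from $y$ contribute at most $e^{-2L}$. Let us tile $\C$ with squares $K$ of side $\ell$. We call $K$ {\it high} if $h$ reaches $e^{-(1-2\eps/3)L}$ on the concentric square $3K$. Then Ineq.~(\ref{coarse}) implies that $y$ lies in a high square.

Next, $h$ is very smooth. Its Fourier transform $\hat h(\zeta)=\int h(y)e^{2i{\rm Re}(\bar\zeta y)}d^2y$ satisfies $|\hat h|\le1$ and
$$\E|\hat h(\zeta)|^2\le\iint e^{-|\zeta|^2|x-x'|^2}d\nu\,d\nu\le\frac{n!}{(\varrho|\zeta|)^{2n}}\le\Big(\frac{N^2}{|\zeta|}\Big)^{2n}.$$
Let $j=\lceil6L/\ln^2N\rceil=o(N)$. Then $\E\int|\zeta|^j|\hat h|\,d^2\zeta\le N^{O(j)}$. By Markov's inequality, all derivatives of $h$ of order $j$ are bounded by $N^{O(j)}$, except with probability $N^{-3}$. In that case, on each $3K$, the function $h$ differs from a Taylor polynomial $p$ of degree less than $j$ by at most $N^{O(j)}\ell^j\le e^{-2L}$.

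We use the Remez inequality of Brudnyi and Ganzburg~\cite{bg}. For a real polynomial $p$ of degree at most $j$, a planar convex body $\Omega$, and a subset $\Omega'$ of positive area, it states that
$$\sup_\Omega|p|\le(8|\Omega|/|\Omega'|)^j\sup_{\Omega'}|p|.$$
Suppose that $h<e^{-(1-\eps/2)L}$ on a fraction at least $N^{-5}$ of $K$. As $j\ln N=o(L)$, we get $h\le e^{-(1-\eps/2-o(1))L}$ on $3K$, and $K$ is not high. The squares meeting our disk have total area $O(N)$. Hence the points of the disk that lie in a high square and have $h<e^{-(1-\eps/2)L}$ form a set of probability $O(N^{-4})$. Since $Z(y,e^L)=\pi e^{-L}h(y)$, the lemma follows. $\square$

\subsection{The lower bound}

Let us consider a model with error at most $\delta$ and finite information cost. Replacing $\delta$ by $\max(\delta,e^{-cN})$ changes $\Lambda$ by a factor between $1-e^{-c}$ and $1$. As the constant $c$ can be arbitrarily large, we can assume that $L=O(N)$. We distinguish two cases:
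$$\text{(I)}\quad L=O(\sqrt N),\ \ L_0\equiv L;\qquad\qquad\text{(II)}\quad L\ge\sqrt N,\ \ L_0\equiv\sqrt N.$$

A model could spend all its error on one unlikely outcome. Our first step removes this possibility. We allow a model to return no outcome, which counts as an error.

\medskip\noindent
{\bf Claim.} It is enough to prove the bound $N\ln(e\Lambda)-o(N)$ for models that have error at most $e^{-L/3}$ and satisfy, for every state and every basis $\cM=(\phi_1,\dots,\phi_N)$,
\be\label{pointwise}
P(s|\psi,\cM)\le N^{-1}\beta^{-1+o(1)}\exp\big(\beta N|\langle\phi_s|\psi\rangle|^2/4\big),\qquad\beta\in\{e^{L_0},e^L\}.
\ee

{\it Proof.} In case (II), the given model has these properties, because $P\le|\langle\phi_s|\psi\rangle|^2+e^{-L}$ and $N=\beta^{o(1)}$.

In case (I), we build a model in dimension $N'=N-j$, where $j=\lceil N/L\rceil$. Let $w=8\delta/N'$. Given $\psi'\in\C^{N'}$, Alice forms $v=(\psi'+G)\oplus G'\in\C^N$. The entries of $G$ and $G'$ are independent centered complex Gaussians, with variances $w/2$ and $w$, respectively. She runs the given model on $\psi=Uv/|v|$, where $U$ is a shared Haar unitary. Bob completes his basis with the $j$ new coordinate vectors, rotates it by $U$, and orders it at random. He returns no outcome if a new vector is selected. The state $\psi$ is uniform, and
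$$I(\psi';X,U)\le I(\psi',U;X)\le I(\psi;X).$$
The new error is at most $\delta+\E|v-\psi'|=O(\sqrt\delta)$.

Because of the random rotation and order, the outcome probabilities depend only on the coordinates of $v$ in the completed basis. Permuting the coordinates permutes the probabilities. Let $u=|\langle\phi_s|\psi'\rangle|^2\le1/2$. The density of the $s$-th coordinate is at most $2e^{2u/w}$ times that of a centered Gaussian of variance $w$. Let us replace the coordinate with such a Gaussian. It is then exchangeable with the $j$ new coordinates.

Let $\psi''$ be $\psi'$ with its $s$-th component deleted. The total Born probability of these $j+1$ outcomes is at most $|v-\psi''|^2/|\psi''|^2$, whose mean is at most $2Nw=O(\delta)$. So the model gives each of them probability $O(\delta/j)$. Undoing the replacement, we find that $s$ has probability $O(L\delta/N)\,e^{2u/w}$. This is Ineq.~(\ref{pointwise}) in dimension $N'$. For $u>1/2$ the inequality is trivial.

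Finally, $\ln\Lambda=\ln L+o(1)$ in both dimensions and $j\ln L=o(N)$. Thus the change of dimension affects the bound only by $o(N)$. $\square$

\medskip
Let $\psi$ be uniform, and let $Y$ be any variable jointly distributed with it. Let $g$ be a random vector of $\C^N$, possibly undefined on some event. We put $z=|\langle g|\psi\rangle|^2$, with $z=\infty$ when $g$ is undefined. We call $g$ a {\it probe} for $Y$ if:
\begin{itemize}
\item[(i)] given $Y$, it is independent of $\psi$, and its law on $\C^N$ is at most $O(N)$ times the standard Gaussian law;
\item[(ii)] $\E e^{-\beta z}\le\beta^{-2+o(1)}$ for $\beta\in\{e^{L_0},e^L\}$.
\end{itemize}
If $J$ is a function of $(Y,\psi)$, a probe for $Y$ is also a probe for $(Y,J)$.

\medskip\noindent
{\bf Lemma 4.} For every $Y$, there are an integer-valued function $J$ of $(Y,\psi)$, with $H(J)=o(N)$, and a cone containing $\psi$, determined by $(Y,J)$, with the following property. For every fixed $\eps$ and every probe for $Y$, the radius $\sigma$ of the cone satisfies
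$$\Pr\big(\sigma>1/L_0,\ z<(1-2\eps)L_0\sigma^2\big)=O(1/L_0).$$

{\it Proof.} We remove cones, one at a time, from the law of $\psi$ given $Y$. Let $\mu$ be the remaining measure and $|\mu|$ its mass. Among the cones $K$ of slope $R\ge1/(2L_0)$, we take one for which $\mu(K)R^{-k}$ is at least half of its supremum, where $k=n/\ln^2L_0$. Taking the first such cone in a fixed countable dense family makes the choice measurable.

A cone of slope $\ln L_0$ has uniform measure at least $e^{-k}$. Averaging over its axis, we see that the supremum is at least $|\mu|(e\ln L_0)^{-k}$. Hence
$$1\ge\mu(K)/|\mu|\ge\tfrac12\big[R/(e\ln L_0)\big]^k.$$
Thus $R\le3\ln L_0$, and each step removes a fraction at least $L_0^{-2k}$ of the remaining mass. Let $J$ be the step at which $\psi$ is removed. Then
$$H(J)\le1+\ln\E J\le1+2k\ln L_0=o(N).$$
By the choice of $K$, the law $\nu$ of $\psi$ given $(Y,J)$ is regular whenever $\sigma>1/L_0$.

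Let us write $g$ as $(y,\xi)$ around the axis of the cone. By (i), the exceptional set of Lemma 2 is hit with probability $O(N^{-2})$. Let ${\cal E}$ be the event that $\sigma>1/L_0$, that $g$ is defined and not exceptional, and that $|y|^2\le(1-\eps)L_0R^2$. Given $(Y,J,g)$, the state still has law $\nu$. By (ii), Eq.~(\ref{chart}) and Lemma 2,
\be\label{contradiction}
e^{-(2-o(1))L_0}\ge\E\exp(-e^{L_0}z)\ge\Pr({\cal E})\,e^{-(2-\eps/2)L_0}.
\ee
Hence $\Pr({\cal E})=O(1/L_0)$.

Suppose instead that $|y|^2>(1-\eps)L_0R^2$. By Eq.~(\ref{chart}), the inequality $z<(1-2\eps)L_0\sigma^2$ requires $|\xi\cdot x|^2\ge\eps^2L_0R^2/4$. For a non-exceptional $g$, this has conditional probability at most $12/(\eps^2L_0)$. $\square$

\medskip
Now we obtain two probes from Bob. For the first, he measures in a Haar random basis and gets $\phi_s$. We put $g=\zeta\phi_s$, where $\zeta$ is independent, has a uniform phase, and has the modulus of a standard Gaussian vector of $\C^N$. We leave $g$ undefined if there is no outcome or if $|\zeta|^2<N/2$. Each of the $N$ vectors $\zeta\phi_i$ is standard Gaussian, so (i) holds for $Y=X$. Each overlap $u_i=|\langle\phi_i|\psi\rangle|^2$ has density $O(N)$, so Ineq.~(\ref{pointwise}) gives
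$$\E e^{-\beta z}\le N^{-1}\beta^{-1+o(1)}\sum_i\E e^{-\beta Nu_i/4}\le\beta^{-2+o(1)}.$$
This is (ii). Under the Born rule, $|\zeta|^2u_s$ has mean at most $2$. Thus the first probe satisfies
\be\label{tail}
\Pr(z\ge h)\le2/h+e^{-L/3}+e^{-\Omega(N)}.
\ee

Let us apply Lemma 4 to $X$, and call the results $J$ and $\sigma$. With Ineq.~(\ref{tail}), we get
\be\label{local}
\Pr(\sigma>L_0^{-1/4})=O(L_0^{-1/2}).
\ee
Since $(X,J)$ already locates $\psi$ well, a coarse copy of $\psi$ adds little information. Let $\alpha=L_0^{-1/8}$. Given $\psi$, let $\omega$ be uniform in the cone of radius $\alpha$ around $\psi$, independently of $X$. Then $\omega$ lies in a cone of radius $\alpha+\sigma$ determined by $(X,J)$, so that
$$I(\psi;\omega|X,J)\le2n\,\E\ln(1+\sigma/\alpha)=o(N).$$
From now on, $Y=(X,J,\omega)$. We have $I(\psi;Y)\le I(\psi;X)+o(N)$, and the first probe is also a probe for $Y$.

For the second probe, we fix $p\in(0,1)$ and draw $p'$ uniformly in $[(1-\eps)p,p]$. We take a basis with $|\langle\phi_i|\omega\rangle|^2=p'/N$ for all $i\le n$, rotated by a Haar unitary that fixes $\omega$. We define $g$ as before, leaving it undefined also when $s=N$.

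For a uniform state, the squared overlap $u$ with $\omega$ has density $n(1-u)^{n-1}\ge n/e$ on $[0,1/N]$. Hence, given $(Y,\psi)$, each $\phi_i$ with $i\le n$ has density $O(1)$ with respect to the uniform measure. The basis is also independent of $X$ given $\psi$. Properties (i) and (ii) follow as for the first probe.

With suitable phases, $|\psi-\omega|^2\le2\alpha^2$. So all but $2\alpha N$ indices satisfy $|\langle\phi_i|\psi-\omega\rangle|^2\le\alpha/N$. For those with $i\le n$, we have $Nu_i=p'+o(1)$. They carry total probability $p'-o(1)$, and $|\zeta|^2/N\to1$ in probability. Thus the second probe satisfies
\be\label{flat}
\Pr\big(z\le(1+\eps)p\big)\ge(1-\eps)p-o(1).
\ee

Next, we construct a variable $\tau\in(0,\Lambda]$, not depending on $\eps$ or $p$, such that
\be\label{info}
I(\psi;X)\ge n\,\E\ln(\Lambda/\tau)-o(N)
\ee
and such that every probe for $Y$ satisfies
\be\label{key}
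\Pr\big(\tau>\eps,\ z<(1-2\eps)\tau\big)=o(1/\ln\Lambda).
\ee

In case (I), we apply Lemma 4 to $Y$, obtaining $J'$ and $\sigma'$, and we put $\tau=\Lambda\sigma'^2$. Ineq.~(\ref{info}) follows from $I(\psi;Y,J')\ge\E\ln\sigma'^{-2n}$. Ineq.~(\ref{key}) follows from Lemma 4 and $\Lambda\le L$.

In case (II), let $f$ be the density of $\psi$ given $Y$, with respect to the uniform measure and evaluated at $\psi$. We put
$$J'=\lceil\ln\max(f,1)\rceil,\qquad\tau=\Lambda e^{-J'/n}.$$
Then $\E J'\le I(\psi;Y)+2$, which gives Ineq.~(\ref{info}). If $\tau>\eps$, then $J'\le N^2$. Among these values of $(Y,J')$, we discard those with $\sigma>N^{-1/8}$ or $\Pr(J'|Y)<N^{-3}$. By Eq.~(\ref{local}), their total probability is $O(N^{-1/4})$.

For the other values, the conditional law of $\psi$ has density at most $N^3e^{J'}$ with respect to the uniform measure. So Lemma 3 applies with $\varrho^2=N^{-3/n}\tau/\Lambda$. Repeating Ineq.~(\ref{contradiction}) with $L$ in place of $L_0$, we find that $|y|^2\le(1-\eps)\Lambda\varrho^2$ has probability $O(N^{-2})$. By (i), the event $|\xi\cdot x|>R\ln N$ has probability $O(Ne^{-\ln^2N})$. Outside these events, Eq.~(\ref{chart}) gives $z\ge(1-\eps-o(1))\tau$, because $R\ln N\to0$. This proves Ineq.~(\ref{key}).

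Finally, we combine Ineqs.~(\ref{flat},\ref{key}). As $\eps$ and $p$ are arbitrary,
\be\label{dominate}
\liminf\Pr(\tau\le h)\ge h\qquad(0<h\le1).
\ee
In particular, $\Pr(\tau>1)\to0$. Ineqs.~(\ref{tail},\ref{key}) give $\Pr(\tau>h)\le4/h+o(1/\ln\Lambda)$, uniformly in $h\ge1$. Let us write
$$\E\ln\frac1\tau=\int_0^1\Pr(\tau\le h)\frac{dh}h-\int_1^\Lambda\Pr(\tau>h)\frac{dh}h.$$
The first integral is at least $1-o(1)$ by Fatou's lemma. The second is at most $\int_1^\infty\min[\Pr(\tau>1),4/h]\,dh/h+o(1)$, which tends to zero. By Ineq.~(\ref{info}),
$$I(\psi;X)\ge N\ln(e\Lambda)-o(N).$$
This proves part (b) and completes the proof of the theorem. $\square$

\section{Application: optimal feasible points and optimal protocols}

Let us return to the program of Montina and Wolf. A {\it C-box} is a conditional probability $P(s|a,b)$ with finitely many inputs and outcomes. Given a distribution $\rho(a)$, let ${\cal I}(P)$ be the minimum of $I(a;\vec s\,)$ over the channels $\rho(\vec s\,|a)$ such that each component $s_b$ of $\vec s$ has law $P(\cdot|a,b)$. Their theorem~\cite{mw} states that ${\cal I}(P)$ is the supremum of
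\be\label{objective}
\sum_{s,a,b}P(s|a,b)\rho(a)\lambda(s,a,b)
\ee
over the {\it feasible points} $\lambda$, which are defined by
$$\sum_a\rho(a)e^{\sum_b\lambda(s_b,a,b)}\le1\quad\text{for all }\vec s.$$

\noindent
{\bf Corollary 1.} Let $N\to\infty$ and $\delta\to0$. There are finite sets of states and rank-$1$ projective measurements, a distribution $\rho(a)$, and one feasible point whose value~(\ref{objective}) is at least $N\ln(e\Lambda)-o(N)$ for every C-box within total variation distance $\delta$ of $P_0$ on all these inputs. For any finite input sets and any $\rho(a)$, no feasible point has a value above $N\ln(e\Lambda)+o(N)$ at $P_\delta$.

{\it Proof.} Let $\delta'=\max(\delta,e^{-N^2})$. By compactness, states and bases can be rounded to finite sets so that $P_0$ changes by at most $\delta'$. Let $\rho(a)$ be the law of a rounded uniform state. If $P$ is within distance $\delta$ of $P_0$, each admissible channel $\rho(\vec s\,|a)$ gives a model with $X=\vec s$ and error at most $2\delta'$. Replacing $\delta$ by $2\delta'$ changes $\ln\Lambda$ by $o(1)$. Thus part (b) gives ${\cal I}(P)\ge N\ln(e\Lambda)-o(N)$.

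These C-boxes form a compact convex set, the feasible points form a convex set, and the function~(\ref{objective}) is bilinear. By the minimax theorem~\cite{sion}, the minimum over $P$ and the supremum over $\lambda$ can be exchanged. This proves the first statement.

For the second, let Bob answer all measurements from the single message of part (a). This defines an admissible channel, whose mutual information is at most the mean length. $\square$

\medskip
The factor $e$ in the cost comes from fluctuations of the message length. Their distribution is the same in all optimal protocols.

\medskip\noindent
{\bf Corollary 2.} Let $N\to\infty$ and $\delta\to0$, with $\ln(1/\delta)=O(N)$. Consider protocols with error at most $\delta$ whose message length $l$, for a uniform state, has mean $N\ln(e\Lambda)+o(N)$. Then $l/N-\ln\Lambda$ converges in distribution to an exponential variable of mean $1$.

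{\it Proof.} We use the proof of part (b). The reduction in the Claim preserves the law of $l$. By Ineq.~(\ref{info}), $\E\ln(1/\tau)\le1+o(1)$, so that $\int_0^1\Pr(\tau\le h)dh/h\le1+o(1)$. With Ineq.~(\ref{dominate}) and Fatou's lemma, this shows that every limit law of $\tau$ is uniform on $[0,1]$.

Let $i_0$ and $i_1$ be the logarithms of the conditional densities of $\psi$ given $X$ and given $(Y,J')$, evaluated at $\psi$. Let $i_2=n\ln(\Lambda/\tau)$. As $H(J')=o(N)$ in both cases, the variables $l$, $i_0$, $i_1$ and $i_2$ all have mean $N\ln(e\Lambda)+o(N)$.

Each difference $D$ among $l-i_0$, $i_1-i_0$ and $i_1-i_2$ satisfies $\E e^{-D}\le e$. For the first, this follows from Kraft's inequality. The second is a log-likelihood ratio. For the third, $(Y,J')$ confines $\psi$ to a set of measure at most $e^{1-i_2}$. Hence the negative part of each $D$ has bounded mean, and $\E|D|=o(N)$. Thus $l/N-\ln(\Lambda/\tau)$ tends to zero in probability. $\square$

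\section{Conclusion}

We have shown that, for large dimension and weak noise, the one-way average cost of simulating a quantum channel with error $\delta$ is $N\log_2[eN(1-\delta^{1/N})]+o(N)$ bits. The depolarizing channel can be simulated exactly at this cost. The same value is the best bound that a feasible point of the Montina--Wolf program can certify on all processes within distance $\delta$ of the noiseless channel.

Two questions remain. For a fixed $\delta$, the theorem gives the cost per dimension only up to an error that vanishes with $\delta$, so its exact value at strong noise is not determined. Furthermore, the feasible point of Corollary 1 comes from a minimax argument, and we do not have an explicit form for it.

\end{document}
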